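# The Cost Complexity of Learning Intersection-Closed Concept Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

I study a learner who may pay $\mu$ for the label of an example, or $\kappa\ge\mu$ to be shown a positive example from a set of its choosing. For intersection-closed concept spaces of VC-dimension $d$, Hanneke's General Identification Cost gives the bound $(\kappa+\mu d)\log_2|\mathcal C|$ on the cost of Exact Learning. I show that the worst-case cost is of order $\kappa\min\{L,\log_{1+\kappa/\mu}|\mathcal C|\}$, where $L$ is the Littlestone dimension, with leading constant tending to $1$ as $\kappa/\mu$ grows. In particular, $20L$ positive example queries always suffice, even for infinite spaces. The proof rests on a version of Gilmer's union-closed sets theorem for decision trees. For PAC Learning with a pool of unlabeled examples, I show that axis-parallel rectangles in $\mathbb R^n$, $n\ge2$, have cost complexity $\Theta\big(\kappa n\big(1+\frac{\log(1/\epsilon)}{\log(n\kappa/\mu)}\big)\big)$ whenever $\kappa/\mu\le1/\epsilon$.

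## 1 Introduction

A student who is lost will often ask to see an example. Producing one takes more work than answering yes or no, and the teacher may pick one that teaches very little. How many examples does a clever student need? How much should the student be willing to pay for one?

Hanneke [1] set up a framework for such questions, in which each query has a price and the learner minimizes its worst-case bill. His main application is to intersection-closed concept spaces, with labels priced at $\mu$ and positive examples at $\kappa$. There, any hypothesis can be checked at cost $\kappa+\mu d$, where $d$ is the VC-dimension. One query looks for a positive example that the hypothesis misses, and $d$ labels confirm the examples it claims. His bounds charge this amount for every halving of the concept space. Since a single check can really require $d$ labels, it is natural to ask whether the learner must keep paying for them, and what the true exchange rate between the two prices is.

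In this paper, I show that the term $\mu d$ can be removed altogether. Every intersection-closed space can be learned from at most twenty times as many positive example queries as it would need unrestricted equivalence queries. Moreover, a learner with access to cheap labels can obtain about $\log_2(1+\kappa/\mu)$ bits of information for each $\kappa$ it spends, and in general no more. The obstacle to such results is a version space in which every example is almost surely positive, so that no answer is informative. Ruling this out is a form of the union-closed sets problem.

Section 2 treats Exact Learning. Its contributions are a union-closed theorem in which concepts are counted by weighted decision trees, and the matching upper and lower bounds on cost described above. Section 3 turns to pool-based Active PAC Learning. It gives a general upper bound, and determines up to constant factors the cost complexity of axis-parallel rectangles, the example with which [1] illustrates its bound.

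## 2 Exact Learning from Positive Examples

Let $\mathcal X$ be an instance space and $\mathcal C$ a nonempty concept space on $\mathcal X$. Either may be infinite. I identify a concept with its set of positive examples. The space $\mathcal C$ is *intersection-closed* if $g\cap h\in\mathcal C$ for all $g,h\in\mathcal C$.

There is an unknown target $f\in\mathcal C$. A *positive example query* names a set $S\subseteq\mathcal X$. The teacher returns an arbitrary element of $S\cap f$, or "none" if this set is empty. A *membership query* is the case $|S|=1$.

**Definition 2.1.** *For $0<\mu\le\kappa$, let $c_{\kappa,\mu}$ be the cost function charging $\mu$ for membership queries, $\kappa$ for other positive example queries, and $\infty$ for everything else. Write $r=\kappa/\mu$. Following [1], $\mathit{CostComplexity}(\mathcal C,c_{\kappa,\mu})$ is the infimum of those $t$ for which some algorithm identifies every target, against every teacher, at total cost at most $t$.*

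The upper bounds below also hold for any cost function no larger than $c_{\kappa,\mu}$.

For $V\subseteq\mathcal C$ and $y\in\{0,1\}$, write $V_x^y=\{h\in V: h(x)=y\}$, and write $\bigcup V$ for the set of examples that are positive for some concept in $V$. If $V$ is the current version space, the answer $x$ replaces it by $V_x^1$, and the answer "none" replaces it by $\{h\in V:h\cap S=\varnothing\}$. Both are intersection-closed when $V$ is.

**Definition 2.2.** *A* tree for $V$ *is a finite binary tree in which each internal node $v$ carries an example $x_v$ and has a $0$-child and a $1$-child, such that the labeled examples along each root-to-leaf path are consistent with some concept in $V$. The* Littlestone dimension $\mathrm{Ldim}(V)$ *is the supremum of the depths of complete trees for $V$.*

Littlestone [2] showed that $\mathrm{Ldim}(\mathcal C)$ is the optimal number of counterexamples when learning from unrestricted equivalence queries. It lies between the VC-dimension and $\log_2|\mathcal C|$.

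### 2.1 Related Work

A positive example query on $S$ is a superset query for $\mathcal X\setminus S$, in the terminology of Angluin [3]. Using the spanning sets of Helmbold, Sloan, and Warmuth [4], Hanneke [1] bounds the General Identification Cost of an intersection-closed space on a finite domain by $\kappa+\mu d$. This gives cost at most $(\kappa+\mu d)\log_2|\mathcal C|$. Chase and Freitag [5] prove bounds of a similar product form for equivalence and membership queries, with the Littlestone dimension in place of the logarithm. The analogous argument here gives $O((\kappa+\mu d)\,\mathrm{Ldim}(\mathcal C))$, which can be quadratic in the Littlestone dimension.

Frankl's conjecture, after taking complements, says that every finite intersection-closed $V$ with $|V|\ge2$ has some $x\in\bigcup V$ with $|V_x^0|\ge|V|/2$. Gilmer [6] proved this with $0.01$ in place of $1/2$, by examining the entropy of the intersection of two random members. The constant was raised to $(3-\sqrt5)/2$ in [7, 8, 9], and slightly further since. I use Gilmer's idea together with an inequality from [8]. Those proofs expose the examples in a fixed order, whereas here each of the two random concepts needs its own adaptively chosen order.

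The closest use of Gilmer's theorem in learning that I know of is by Devale, Phillips, and Ramaswami [10], for self-directed apple tasting. In the present language, their greedy algorithm makes membership queries and receives only $O(\log|\mathcal C|)$ positive answers. It thus obtains the *first* positive example in an order of its choosing. A positive example query leaves that choice to the teacher, and the bounds below also apply when $|\mathcal C|$ is infinite.

### 2.2 A Union-Closed Theorem for Trees

The Littlestone dimension is too coarse to register the progress made by a single query, so I begin by smoothing it. Fix $B>1$, and set
$$\lambda=\frac{B}{B+1},\qquad \beta=\ln\frac1\lambda .$$
Let $\eta(p)=-p\ln p-(1-p)\ln(1-p)$ denote binary entropy.

**Definition 2.3.** *The* weight *of a tree is the sum of $\lambda^{\mathrm{depth}}$ over its leaves. The* discounted size *of $V$, denoted $\Phi(V)$ or $\Phi_B(V)$, is the supremum of the weights of trees for $V$. Set $\Phi(\varnothing)=0$.*

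**Lemma 2.1.** *The discounted size is monotone under inclusion. For nonempty $V$ of finite Littlestone dimension, the following hold.*

1. *$\Phi(V)=1$ if $|V|=1$, and otherwise $\Phi(V)\ge2\lambda>1$.*
2. *$\Phi(V_x^0)+\Phi(V_x^1)\le(1+1/B)\,\Phi(V)$ for every $x$.*
3. *$\Phi(V)\le\min\{|V|,\,B^{\mathrm{Ldim}(V)}\}$.*

*Proof.* Monotonicity and the first claim are immediate. The second is trivial if one side is empty. Otherwise, join trees for $V_x^0$ and $V_x^1$ under a root carrying $x$. The resulting weight is $\lambda$ times the sum of their weights.

For the third claim, a tree for $V$ has at most $|V|$ leaves. The other bound follows by induction on the height of the tree, as in the sequential form of Sauer's Lemma [11]. Let $L=\mathrm{Ldim}(V)$. A single leaf has weight $1\le B^L$. If the root carries $x$, then one of $V_x^0,V_x^1$ has dimension at most $L-1$, so the weight is at most $\lambda(B^L+B^{L-1})=B^L$. □

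**Lemma 2.2.** *Let $V$ have finite Littlestone dimension, and let $F$ be a random concept in $V$, defined on a finite probability space. Suppose $F$ is examined in a bounded number $\tau$ of steps. Based on the history so far, one either stops or selects an example $x_t$, and step $t$ then reveals $F(x_t)$, possibly along with other information. If $\pi_t$ is the conditional probability that $F(x_t)=1$ given the history before step $t$, then*
$$\ln\Phi(V)\ \ge\ \mathbb E\sum_{t\le\tau}\eta(\pi_t)-\beta\,\mathbb E\tau .$$

*Proof.* Let $V_t$ consist of the concepts in $V$ agreeing with $F$ on $x_1,\dots,x_t$. Condition on a history after which step $t$ is taken, and let $\Phi_0,\Phi_1$ be the discounted sizes of the two parts into which $x_t$ divides $V_{t-1}$. Omitting terms of probability zero, concavity of the logarithm and Lemma 2.1 give
$$\eta(\pi_t)+\mathbb E\ln\Phi(V_t)=\pi_t\ln\frac{\Phi_1}{\pi_t}+(1-\pi_t)\ln\frac{\Phi_0}{1-\pi_t}\le\ln(\Phi_0+\Phi_1)\le\beta+\ln\Phi(V_{t-1}).$$
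Take expectations, sum over $t$, and use $\Phi(V_\tau)\ge1$. □

Let $\varphi=(1+\sqrt5)/2$. I use the following inequality of Chase and Lovett [8, Corollary 3.2], which rests on a one-variable inequality proved in [7]:
$$\eta(ab)\ \ge\ \frac\varphi2\big(b\,\eta(a)+a\,\eta(b)\big)\qquad\text{for all }a,b\in[0,1].\tag{1}$$

**Theorem 2.1.** *Let $V$ be intersection-closed, with $|V|\ge2$ and finite Littlestone dimension. Then, with $\rho=\beta/\eta(\lambda)$,*
$$\sup_{x\in\bigcup V}\frac{\Phi(V_x^0)}{\Phi(V)}\ \ge\ 1-\frac{1+\rho}{\varphi}.$$
*In particular, if $B\ge24$, some $x\in\bigcup V$ has $\Phi(V_x^0)\ge\frac29\Phi(V)$.*

*Proof.* Call the supremum $\gamma$. I draw two independent concepts from a nearly optimal tree and apply Lemma 2.2 to their intersection.

*The random concept.* Take a tree for $V$ of weight greater than $1$. If some subtree, weighed from its own root, is lighter than one of its two child subtrees, replace it by that child. This yields a heavier tree for $V$ with fewer nodes. Repeat until it is no longer possible, and call the result $T$ and its weight $W$. If the child subtrees of an internal node $v$ have weights $W_0,W_1$, then now $\lambda(W_0+W_1)\ge\max\{W_0,W_1\}$. Hence
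$$p_v:=\frac{W_1}{W_0+W_1}\in[1-\lambda,\lambda].$$

Walk down from the root, moving from $v$ to its $1$-child with probability $p_v$. Each leaf is reached with probability $\lambda^{\mathrm{depth}}/W$. Fix a consistent concept in $V$ for each leaf, and let $G$ be the concept at the leaf reached. Distinct leaves have distinct concepts. Let $P(v)$ be the probability of visiting $v$, let $H$ be the entropy of $G$, and let $D=\sum_vP(v)$ be the expected depth; sums over $v$ range over internal nodes. Then
$$H=\ln W+\beta D,\qquad H=\sum_vP(v)\eta(p_v)\ge\eta(\lambda)D.\tag{2}$$

Fix $x\in\bigcup V$. Keep only the paths to leaves whose concepts label $x$ as $0$, and contract the nodes left with one child. If any leaf is kept, this gives a tree for $V_x^0$ in which no depth has increased. Therefore
$$\Pr\{G(x)=0\}\ \le\ \frac{\Phi(V_x^0)}{W}\ \le\ \gamma':=\gamma\,\frac{\Phi(V)}{W}.\tag{3}$$
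This applies to every $x_v$, since the $1$-child of $v$ is realized by a concept.

*The examination.* Let $G'$ be an independent copy of $G$, and let $F=G\cap G'\in V$. Examine $F$ in two phases.

1. Follow the path of $G$ in $T$. At each internal node $v$, reveal $G(x_v)$, and reveal $G'(x_v)$ as well if and only if $G(x_v)=1$. At the end of this phase, $G$ is known completely.
2. Follow the path of $G'$ in $T$, revealing $G'(x_v)$ at each internal node $v$.

Each node visited in either phase is one step, and that step reveals $F(x_v)$. Thus $\mathbb E\tau=2D$. Let $a_t$ and $b_t$ be the conditional probabilities that $G(x_t)=1$ and that $G'(x_t)=1$, given the history before step $t$. Each history is the intersection of an event about $G$ and an event about $G'$. The two concepts therefore remain conditionally independent, and $\pi_t=a_tb_t$. By Lemma 2.2 and (1),
$$\ln\Phi(V)\ \ge\ \frac\varphi2\Big(\mathbb E\sum_t b_t\eta(a_t)+\mathbb E\sum_t a_t\eta(b_t)\Big)-2\beta D.\tag{4}$$
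I claim that each of the two expectations is at least $(1-\gamma')H$.

For the first, note that $a_t=p_v$ at node $v$ in phase 1, while $a_t\in\{0,1\}$ in phase 2. By independence, (2), and (3),
$$\mathbb E\sum_tb_t\eta(a_t)=\sum_vP(v)\Pr\{G'(x_v)=1\}\,\eta(p_v)\ge(1-\gamma')H .$$

For the second, the complete history determines the pair $(G,G')$ and is determined by it, so it has entropy $2H$. A step has conditional entropy $\eta(a_t)+a_t\eta(b_t)$ in phase 1 and $\eta(b_t)$ in phase 2. Since $\mathbb E\sum_t\eta(a_t)=H$, the chain rule gives
$$\mathbb E\sum_ta_t\eta(b_t)=H-\mathbb E\sum_{t\text{ in phase 2}}(1-a_t)\eta(b_t).\tag{5}$$
Node $v$ contributes to the last sum only on the event $E_v$ that $G(x_v)=0$ and $G'$ visits $v$. This event is a union of histories preceding the phase 2 step at $v$. So if it has positive probability, the mean of $b_t$ at that step, conditional on $E_v$, is $\Pr\{G'(x_v)=1\mid E_v\}=p_v$. By concavity of $\eta$, the contribution of $v$ is at most
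$$\Pr(E_v)\,\eta(p_v)\le\gamma'P(v)\,\eta(p_v).$$
The term subtracted in (5) is thus at most $\gamma'H$, which proves the claim.

*Conclusion.* Now (4) gives $\ln\Phi(V)\ge\varphi(1-\gamma')H-2\beta D$. By (2), $\ln W=H-\beta D$ and $\beta D\le\rho H$, so
$$\ln\frac{\Phi(V)}{W}\ \ge\ \big(\varphi(1-\gamma')-1-\rho\big)H .$$
Let $W\to\Phi(V)$. The left side tends to $0$ and $\gamma'\to\gamma$, while $H\ge\ln W$ stays bounded away from $0$. Hence $\varphi(1-\gamma)\le1+\rho$.

Finally, $\eta(\lambda)=\beta+(1-\lambda)\ln B$ and $\beta\le1/B$, so $1/\rho\ge1+\lambda\ln B$. For $B\ge24$ this is at least $4$, and $1-5/(4\varphi)>2/9$. □

For finite $V$, letting $B\to\infty$ gives $\Phi(V)\to|V|$ and $\rho\to0$. Theorem 2.1 therefore contains the bound $1-1/\varphi=(3-\sqrt5)/2$ of [7, 8, 9] as a limiting case.

### 2.3 Cost Complexity Bounds

The learner asks for a positive example among those that would be informative if they were positive. Theorem 2.1 guarantees that the answer "none" is informative too.

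**Theorem 2.2.** *Every intersection-closed concept space $\mathcal C$ of finite Littlestone dimension $L$ can be learned with at most $20L$ positive example queries.*

*Proof.* Take $B=24$ and $\theta=75/88$. While the version space $V$ has at least two concepts, query
$$S=\{x:\Phi(V_x^1)\le\theta\,\Phi(V)\}.$$
Let $V'$ be the next version space. I claim that $|V'|=1$ or $\Phi(V')\le\theta\,\Phi(V)$. This is clear if an example is returned.

Suppose instead that the answer is "none" and $|V'|\ge2$. Apply Theorem 2.1 to $V'$, obtaining $x\in\bigcup V'$. Every concept in $V'$ avoids $S$, so $x\notin S$. By Lemma 2.1,
$$\tfrac29\Phi(V')\le\Phi\big((V')_x^0\big)\le\Phi(V_x^0)\le\big(\tfrac{25}{24}-\theta\big)\Phi(V)=\tfrac29\,\theta\,\Phi(V),$$
as claimed.

If two concepts remained after $20L$ queries, the version space would have discounted size at most $(24\,\theta^{20})^L\le1$. This contradicts Lemma 2.1. □

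Some assumption on $\mathcal C$ is needed. The complements of the singletons in an $m$-point space, $m\ge2$, have Littlestone dimension $1$, yet require $m-1$ positive example queries.

When labels are cheap, the learner can use them until a positive example query would be very informative.

**Lemma 2.3.** *For every $B\ge24$, an intersection-closed $\mathcal C$ of finite Littlestone dimension can be learned by an algorithm whose numbers $M$ of membership queries and $P$ of further positive example queries always satisfy*
$$\frac MB+P\ln\frac B9\ \le\ \ln\Phi_B(\mathcal C).$$

*Proof.* Let $V$ be the version space, with $|V|\ge2$. Call $x$ *balanced* if both $\Phi(V_x^0)$ and $\Phi(V_x^1)$ are at least $\frac2B\Phi(V)$. If there is a balanced example, request its label. By Lemma 2.1, either answer leaves discounted size at most $(1-1/B)\Phi(V)$.

Suppose there is none. Some example divides $V$ into two nonempty parts, each of discounted size at least $1$. Since it is not balanced, $1<\frac2B\Phi(V)$. Query
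$$S=\{x:\Phi(V_x^1)<\tfrac2B\Phi(V)\},$$
and let $V'$ be the next version space. If an example is returned, or if $|V'|=1$, then $\Phi(V')<\frac2B\Phi(V)$. Otherwise, Theorem 2.1 applied to $V'$ supplies an $x\notin S$ with $\frac29\Phi(V')\le\Phi(V_x^0)$. As $x$ is neither in $S$ nor balanced, $\Phi(V_x^0)<\frac2B\Phi(V)$. In all cases, $\Phi(V')<\frac9B\Phi(V)$.

The discounted size never falls below $1$. So the algorithm halts, with $(1-1/B)^M(9/B)^P\,\Phi(\mathcal C)\ge1$. □

The main theorem of this section follows.

**Theorem 2.3.** *There is a bounded function $K$ on $[1,\infty)$, with $K(r)\to1$ as $r\to\infty$, such that for every intersection-closed concept space $\mathcal C$ and all $0<\mu\le\kappa$,*
$$\mathit{CostComplexity}(\mathcal C,c_{\kappa,\mu})\ \le\ K(r)\,\kappa\,\min\{\mathrm{Ldim}(\mathcal C),\ \log_{1+r}|\mathcal C|\}.$$

*Proof.* Call the minimum $\Lambda$, and assume it is finite. Since $\mathrm{Ldim}(\mathcal C)\le\log_2|\mathcal C|$, we have $\mathrm{Ldim}(\mathcal C)\le\Lambda\log_2(1+r)$. For $r<120$, Theorem 2.2 therefore gives the result with $K(r)=20\log_2(1+r)$.

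For $r\ge120$, take $B=r/\ln r\ge24$. Then $\mu B=\kappa/\ln r\le\kappa/\ln(B/9)$, so the algorithm of Lemma 2.3 pays
$$\mu M+\kappa P\le\frac{\kappa\ln\Phi_B(\mathcal C)}{\ln(B/9)}.$$
By Lemma 2.1 and $B\le1+r$, we have $\ln\Phi_B(\mathcal C)\le\Lambda\ln(1+r)$. We may thus take
$$K(r)=\frac{\ln(1+r)}{\ln\big(r/(9\ln r)\big)},$$
which is continuous on $[120,\infty)$ and tends to $1$. □

### 2.4 An Example: One Point per Block

Fix any $L\ge1$ and $r\ge1$. Let $\mathcal X$ consist of $L$ blocks of $\lceil r\rceil$ points, and let $\mathcal C$ consist of the sets with at most one point in each block. This space is intersection-closed. Its Littlestone dimension is $L$, since it shatters $L$ points and no path in a tree can have more than $L$ positive labels. It has $(1+\lceil r\rceil)^L$ concepts, so
$$L\le\log_{1+r}|\mathcal C|\le L\log_{1+r}(2+r).$$

Call a point *open* if the answers so far do not determine its label, and consider the following teacher. A membership query on an open point is answered negatively. On a larger set, the teacher returns a known positive if there is one, otherwise an open point if there is one, and otherwise "none". Each answer changes the status of points in at most one block.

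The learner cannot stop while any point is open. Closing a block takes either one query of cost $\kappa$ or $\lceil r\rceil$ queries of cost $\mu$. Hence
$$\mathit{CostComplexity}(\mathcal C,c_{\kappa,\mu})\ge\kappa L.$$
Both terms of the minimum in Theorem 2.3 are therefore optimal up to a constant factor at every pair of prices, and the limiting constant $1$ is optimal as well.

## 3 Pool-Based Active PAC Learning

The learner now receives a finite sequence $\mathcal U$ of unlabeled examples, of a length it chooses, drawn independently from an unknown distribution $\mathcal D$. It may query subsets of $\mathcal U$ at the prices $c_{\kappa,\mu}$. As in [1], I assume the usual measurability conditions on $\mathcal C$.

**Definition 3.1.** *$\mathit{CostComplexity}(\mathcal C,c_{\kappa,\mu},\epsilon,\delta)$ is the infimum of those $t$ for which some algorithm never pays more than $t$ and, for every $\mathcal D$, target $f\in\mathcal C$, and teacher, outputs with probability at least $1-\delta$ a concept $h\in\mathcal C$ with $\mathcal D(h\triangle f)\le\epsilon$.*

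The main result of this section is that, for axis-parallel rectangles in $\mathbb R^n$ with $n\ge2$ and $r\le1/\epsilon$, this quantity has order
$$\kappa n\left(1+\frac{\log(1/\epsilon)}{\log(nr)}\right).$$
All constants hidden by asymptotic notation are universal.

### 3.1 Related Work

For intersection-closed spaces, the bound of [1] is of order $(\kappa+\mu d)\,d\log(1/\epsilon)$, apart from doubly logarithmic terms in $d$ and $1/\delta$. Balcan and Hanneke [12] study *class-conditional queries*, which may request an example of either label and can therefore simulate equivalence queries directly. Combinations of labels with more expensive searches are studied by Beygelzimer et al. [13], and under margin assumptions by Bressan et al. [14].

At equal prices, $O(d\log(1/\epsilon))$ queries can be obtained by running the closure algorithm on blocks of doubling size, with the leave-one-out analysis of [15]. The new content of the second term in Theorem 3.1 is thus its dependence on $r$. For rectangles, Kontonis, Ma, and Tzamos [16] label $m$ points with $O(n\log m)$ yes-or-no region queries, by a binary search for each face. I know of no earlier matching bounds for rectangles with positive example queries.

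### 3.2 Cost Complexity Upper Bounds

The following standard reduction removes the dependence on $\delta$ by selecting a net from a large pool. Hanneke and Yang [17] use the same device.

**Lemma 3.1.** *Let $\mathcal C$ have VC-dimension $d\in[1,\infty)$. There is an integer $m\ge d$, with $m=O(\frac d\epsilon\log\frac2\epsilon)$, having the following property. If, for every $R\subseteq\mathcal X$ with $|R|\le m$, the set $f\cap R$ can be identified at cost at most $t$ by queries on subsets of $R$, then $\mathit{CostComplexity}(\mathcal C,c_{\kappa,\mu},\epsilon,\delta)\le t$ for every $\delta\in(0,1)$.*

*Proof.* The sets $g\triangle h$ with $g,h\in\mathcal C$ form a class of VC-dimension $O(d)$. By uniform convergence [18], a sufficiently long $\mathcal U$ estimates all their probabilities to within $\epsilon/2$, with probability at least $1-\delta$. By the $\epsilon$-net theorem [19] applied to the empirical distribution, there is always an $R\subseteq\mathcal U$ of the stated size that meets every such set of empirical frequency above $\epsilon/2$. Identify $f\cap R$, and output any $h\in\mathcal C$ that agrees with $f$ on $R$. Then $h\triangle f$ has empirical frequency at most $\epsilon/2$, and so has probability at most $\epsilon$ on the event above. □

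**Theorem 3.1.** *For every intersection-closed $\mathcal C$ of VC-dimension $d\in[1,\infty)$ and all $\epsilon,\delta\in(0,1)$,*
$$\mathit{CostComplexity}(\mathcal C,c_{\kappa,\mu},\epsilon,\delta)=O\left(\kappa\min\left\{\mathrm{Ldim}(\mathcal C),\ \frac{d\log(2/\epsilon)}{\log(1+r)}\right\}\right).$$

*Proof.* For $|R|\le m$, the space $\{h\cap R:h\in\mathcal C\}$ is intersection-closed and has Littlestone dimension at most $\mathrm{Ldim}(\mathcal C)$. By Sauer's Lemma, it has at most $(em/d)^d$ members. Apply Theorem 2.3 and Lemma 3.1. □

### 3.3 An Example: Axis-Parallel Rectangles

Let $\mathcal R_n$ be the space of closed axis-parallel rectangles in $\mathbb R^n$, including the empty one. It is intersection-closed and has VC-dimension $2n$. One can do better than a separate binary search for each face by searching for all the faces together.

**Lemma 3.2.** *For any $R\subseteq\mathbb R^n$ of size $m$ and any $f\in\mathcal R_n$, the set $f\cap R$ can be identified with at most $4n\lceil\log_{2n}(m+1)\rceil$ positive example queries on subsets of $R$.*

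*Proof.* Let $N=2n$. For each of the $N$ signed coordinate functions, indexed by $i$, rank the points of $R$ from $1$ to $m$ in nondecreasing order of that function. Let $t_i$ be the largest $i$-rank of a positive point, or $0$ if there is none. A point of $R$ is positive exactly when its $i$-rank is at most $t_i$ for every $i$. It therefore suffices to find the base-$N$ digits of all the $t_i$, starting with the most significant.

Suppose the digits above position $e$ are known, so that $s_i\le t_i<s_i+N^{e+1}$ for known numbers $s_i$. Declare all indices unresolved, and set $a=N-1$. While $a\ge1$ and some index is unresolved, query the set of points whose $i$-rank is at least $s_i+aN^e$ for some unresolved $i$. If a point is returned, assign digit $a$ to each unresolved $i$ for which the point meets this inequality, and declare those indices resolved. If the answer is "none", decrease $a$ by one.

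Throughout, every unresolved $i$ has $t_i<s_i+(a+1)N^e$. So the assigned digits are correct, and any index still unresolved at the end has digit $0$. Each query resolves an index or decreases $a$, so each position takes at most $2N$ queries. □

**Corollary 3.1.** *For $n\ge2$, $\epsilon\le1/2$, and $\delta\in(0,1)$,*
$$\mathit{CostComplexity}(\mathcal R_n,c_{\kappa,\mu},\epsilon,\delta)=O\left(\kappa n\left(1+\frac{\log(1/\epsilon)}{\log(nr)}\right)\right).$$

*Proof.* If $r\ge n$, use Theorem 3.1. Otherwise, use Lemmas 3.1 and 3.2, noting that $\log(m+1)=O(\log n+\log(1/\epsilon))$. □

### 3.4 A Cost Complexity Lower Bound

The general lower bound of [1] never exceeds $\kappa+\mu d$ for intersection-closed spaces, so matching Corollary 3.1 requires a different argument. I place points so that the target encodes a list of words. The learner can then uncover only a constant number of letters, on average, for each $\kappa$ it spends.

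**Theorem 3.2.** *Let $n\ge2$, $\epsilon\le1/80$, $\delta\le1/2$, and $1\le r\le1/\epsilon$. If $\mathcal C$ is $\mathcal R_n$, or the space of orthants $\{x:x_i\le z_i\text{ for all }i\}$ with $z\in\mathbb R^n$, then*
$$\mathit{CostComplexity}(\mathcal C,c_{\kappa,\mu},\epsilon,\delta)=\Omega\left(\kappa n\left(1+\frac{\log(1/\epsilon)}{\log(nr)}\right)\right).$$
*This holds even for randomized algorithms that know $\mathcal D$.*

*Proof.* Let $k=\lfloor n/2\rfloor$ and $b=\min\{\lceil40kr\rceil,\lfloor1/(2\epsilon)\rfloor\}$. Let $\ell\ge1$ be the largest integer with $b^{2\ell-1}\le1/(2\epsilon)$. Then
$$b\ge40,\qquad b\ge r/3,\qquad\text{and}\quad b\ge40k\ \text{ if }\ell>1.\tag{6}$$

*The points.* A *word* has $\ell$ letters. The first $\ell-1$ come from the alphabet $[b]\times[b]$, and the last comes from $[b]\times\{1\}$. Order the letters partially by $(i,s)\preceq(i',s')$ if $i=i'$ and $s\le s'$. For words, write $w\preceq v$ if $w=v$, or if the letter of $w$ is below that of $v$ at the first position where they differ.

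The order on letters is the intersection of two total orders, namely the lexicographic orders on $(i,s)$ and on $(-i,s)$. Extend each lexicographically to words, and let $\alpha_1(w),\alpha_2(w)\ge1$ be the two ranks of $w$. Then $w\preceq v$ exactly when $\alpha_1(w)\le\alpha_1(v)$ and $\alpha_2(w)\le\alpha_2(v)$.

For each $j\in[k]$ and word $w$, take the point whose coordinates $2j-1$ and $2j$ are $\alpha_1(w)$ and $\alpha_2(w)$, and whose other coordinates are $0$. The points with a given $j$ form *block* $j$. Let $\mathcal D$ be uniform on all $kb^{2\ell-1}$ points.

Choose words $v_1,\dots,v_k$ independently and uniformly, so that all $k\ell$ letters are independent. Let $z$ have coordinates $\alpha_1(v_j),\alpha_2(v_j)$ in positions $2j-1,2j$, and $0$ in any remaining position. The target is the orthant below $z$, or the rectangle between the origin and $z$. In block $j$, the word $w$ is positive exactly when $w\preceq v_j$.

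*The teacher.* Write $S_j$ for the part of a query $S$ in block $j$. The teacher finds the first $j$ for which $S_j$ contains a positive word. Among those words, it returns one whose common prefix with $v_j$ is shortest, choosing between equals by a fixed order.

For the analysis, compute these answers while maintaining an exposed prefix $u_j$ of each $v_j$. The prefixes are initially empty and persist between queries. The prefix $u_j$ determines the labels of all words that do not extend it, and of all words if $u_j=v_j$. Given $S$, process the blocks in order, as follows.

1. If $u_j$ determines that some word of $S_j$ is positive, then it also determines the teacher's answer. Stop.
2. Otherwise, if $u_j=v_j$ or no word of $S_j$ extends $u_j$, go to the next block.
3. Otherwise, let $\sigma$ be the next letter of $v_j$. Let $J$ be the set of letters that are $\succeq$ the next letter of some word of $S_j$ extending $u_j$. *Probe* whether $\sigma\in J$. On a *miss*, $S_j$ has no positive word, so go to the next block. On a *hit*, append $\sigma$ to $u_j$ and return to step 1.

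If every block is passed, the answer is "none".

Call a hit a *tie* if it occurs at a position before $\ell$ and $\sigma$ is a minimal element of $J$. Any other hit makes step 1 stop, so each query has at most one hit that is not a tie. Call a probe *early* if previous misses have excluded at most half of the alphabet for that letter. Let $Z$ be the number of early hits.

*Early hits are expensive.* Consider an algorithm as in Definition 3.1 that never pays more than $t$. Let it make $M$ membership queries and $P$ other queries. There are at most $k\ell$ hits in total, and each query has at most one miss in each block it meets. So there are at most $kP+M+k\ell$ probes, of which at most $M+k\ell$ belong to membership queries.

Given the pool, the algorithm's random bits, and all previous probe outcomes and exposed letters, $\sigma$ is uniform on its letters not yet excluded. The set $J$ has at most $b$ minimal elements, so an early probe gives a tie with probability at most $b/(b^2/2)=2/b$. There are no ties if $\ell=1$. For a membership query, $J$ contains at most a $1/b$ fraction of the alphabet, so an early probe hits with probability at most $2/b$. By (6),
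$$\mathbb EZ\le\mathbb EP+\frac2b\big(\mathbf 1_{\ell>1}\,k\,\mathbb EP+\mathbb EM+k\ell\big)\le2\,\mathbb EP+\frac6r\,\mathbb EM+\frac{k\ell}{20}\le\frac{6t}\kappa+\frac{k\ell}{20}.\tag{7}$$

*Early hits are necessary.* From the algorithm's output, guess each $v_j$ to be the greatest word labeled positive in block $j$, guessing arbitrarily if there is no such word. An output of error at most $\epsilon$ mislabels at most $k/2$ points, so at least $k/2$ words are then guessed correctly. Since $\delta\le1/2$, the expected number of correctly guessed letters is at least $k\ell/4$.

I claim that for each letter $\sigma$,
$$\Pr\{\sigma\text{ is guessed correctly}\}\le2\Pr\{\sigma\text{ has an early hit}\}+1/b.$$
To see this, fix the pool, the random bits, and all other letters. Until $\sigma$ is hit, the run does not depend on its value. There is thus a fixed sequence of probe sets for $\sigma$ and, unless they cover its alphabet, a fixed guess that is made when all of them miss. If these sets cover more than half the alphabet, so do the early ones, and the claim is trivial. Otherwise all of them are early, and a correct guess requires that $\sigma$ lie in one of them or equal the fixed guess. This proves the claim.

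Summing over the letters and using (7),
$$\frac{k\ell}4\le2\,\mathbb EZ+\frac{k\ell}{40}\le\frac{12t}{\kappa}+\frac{k\ell}8 .$$
Hence $t\ge\kappa k\ell/96$. Finally, $k\ge n/3$ and $\ell\ge1$, while the maximality of $\ell$ gives $3\ell\ln b>\ln(1/(2\epsilon))$. Since $\ln b=O(\ln(nr))$, the result follows. □

Together with Corollary 3.1, this determines the cost complexity of rectangles in the stated range. Since orthants in $\mathbb R^d$ are intersection-closed and have VC-dimension $d$, it also shows that Theorem 3.1 is tight over a wide range of prices.

**Corollary 3.2.** *For $d\ge2$, $\epsilon\le1/80$, $\delta\le1/2$, and $d\le r\le1/\epsilon$, the supremum of $\mathit{CostComplexity}(\mathcal C,c_{\kappa,\mu},\epsilon,\delta)$ over intersection-closed spaces of VC-dimension $d$ is*
$$\Theta\left(\frac{\kappa\,d\log(1/\epsilon)}{\log(\kappa/\mu)}\right).$$

## 4 Discussion and Open Problems

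The algorithms of Section 2 are information-theoretic, in that they assume the discounted size can be evaluated. It would be useful to know for which intersection-closed spaces they have efficient implementations. I have also not optimized the constant $20$ in Theorem 2.2. Section 2.4 shows only that it cannot be less than $1$.

Theorem 2.3 is optimal in the worst case over concept spaces, but particular spaces can be much cheaper. For instance, the paths starting at the root of a complete binary tree of depth $L$ have Littlestone dimension at least $L$. Yet a binary search over depths learns them with $O(\log L)$ positive example queries. Is there a natural combinatorial quantity that gives the cost complexity of each intersection-closed space up to a constant factor?

In the PAC setting, one gap remains when the two prices are close and $d$ is large. At $\kappa=\mu$, the worst-case number of queries over intersection-closed spaces is between the orders $d+d\log(1/\epsilon)/\log d$ and $d\log(1/\epsilon)$. Rectangles attain the smaller value because their faces can be searched for together. I do not know whether every intersection-closed space permits a similar saving.

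## References

[1] Hanneke, S.: The cost complexity of interactive learning. Manuscript, Carnegie Mellon University (2006)

[2] Littlestone, N.: Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning **2** (1988) 285–318

[3] Angluin, D.: Queries and concept learning. Machine Learning **2** (1988) 319–342

[4] Helmbold, D., Sloan, R., Warmuth, M.: Learning nested differences of intersection-closed concept classes. Machine Learning **5** (1990) 165–196

[5] Chase, H., Freitag, J.: Bounds in query learning. In: Conference on Learning Theory. (2020)

[6] Gilmer, J.: A constant lower bound for the union-closed sets conjecture. arXiv:2211.09055 (2022)

[7] Alweiss, R., Huang, B., Sellke, M.: Improved lower bound for the union-closed sets conjecture. arXiv:2211.11731 (2022)

[8] Chase, Z., Lovett, S.: Approximate union closed conjecture. arXiv:2211.11689 (2022)

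[9] Sawin, W.: An improved lower bound for the union-closed set conjecture. arXiv:2211.11504 (2022)

[10] Devale, T., Phillips, R., Ramaswami, A.: Self-directed apple tasting. arXiv:2611.06677 (2026)

[11] Ben-David, S., Pál, D., Shalev-Shwartz, S.: Agnostic online learning. In: Conference on Learning Theory. (2009)

[12] Balcan, M.F., Hanneke, S.: Robust interactive learning. In: Conference on Learning Theory. (2012)

[13] Beygelzimer, A., Hsu, D., Langford, J., Zhang, C.: Search improves label for active learning. In: Advances in Neural Information Processing Systems. (2016)

[14] Bressan, M., Cesa-Bianchi, N., Lattanzi, S., Paudice, A., Thiessen, M.: Active learning of classifiers with label and seed queries. In: Advances in Neural Information Processing Systems. (2022)

[15] Haussler, D., Littlestone, N., Warmuth, M.: Predicting {0,1}-functions on randomly drawn points. Information and Computation **115** (1994) 248–292

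[16] Kontonis, V., Ma, M., Tzamos, C.: Active learning with simple questions. In: Conference on Learning Theory. (2024)

[17] Hanneke, S., Yang, L.: Minimax analysis of active learning. Journal of Machine Learning Research **16** (2015) 3487–3602

[18] Vapnik, V., Chervonenkis, A.: On the uniform convergence of relative frequencies of events to their probabilities. Theory of Probability and its Applications **16** (1971) 264–280

[19] Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.: Learnability and the Vapnik-Chervonenkis dimension. Journal of the Association for Computing Machinery **36** (1989) 929–965
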